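# A Square-Root Law for Preference Completion from Partial Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative preference completion, each user ranks about $n$ random items out of $d_1$, and all rankings are induced by one unknown matrix of rank $r$. We ask when such lists determine the remaining preferences exactly. For every rank-$r$ matrix with at least as many users as items, we show that $n=O(\sqrt{rd_1\log d_1})$ suffices to put $99\%$ of the items in exactly the right order, on average over users. No incoherence or margin is needed, and $\Omega(\sqrt{rd_1})$ is necessary. The reason is that the error decays quadratically in the list length.

We also attain this quadratic rate in polynomial time, for Gaussian item factors of growing rank and for item factors of fixed rank with any unknown, compactly supported Lipschitz density. With noise of level $\sigma\le n^{-1/2}$, the algorithm correctly orders every pair of items whose scores differ by more than
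$$r/n^2+\sqrt{r\sigma}/n+\sigma\sqrt{r/n},$$
up to logarithmic factors. A lower bound matches all three terms.

## 1 Introduction

Preference completion asks for each user's ranking of a shared set of items, given that user's ranking of a few of them. Gunasekar, Koyejo and Ghosh [1] modeled the recorded scores as entries of a low rank matrix, distorted by a different unknown monotonic transformation for each user. They proposed to fit only the observed order, and bounded the generalization error of a surrogate loss.

That bound does not say how well the rankings themselves are recovered. With numerical observations, a vanishing fraction of the entries determines an incoherent low rank matrix exactly [2]. The corresponding question for rankings is demanding. Neighboring items in a user's full ranking have scores about $1/d_1$ apart, while the known error bounds decay no faster than $1/n$. These bounds cannot resolve neighboring items from a vanishing fraction of the entries.

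We show that lists of length about $\sqrt{rd_1}$ are enough. A list of $n$ items contains about $n^2$ pairs, so about $r$ of them are tied to within $r/n^2$. Each near tie acts as a very accurate linear equation, and no monotonic transformation disturbs it. The difficulty is that the list does not mark its near ties, and the item factors appearing in the equations are unknown.

Our contributions are as follows.

- **Recovery for every matrix.** Any rank-$r$ matrix that fits the lists orders the items exactly, once a fraction $O(rd_1\log d_1/n^2)$ of them is set aside (Theorem 1).
- **An efficient algorithm.** For random factors, gradient steps on a shrinking window of near ties attain the rate stated in the abstract. The guarantee holds for all users and pairs at once, and already applies to lists of length $r^2\,\mathrm{polylog}$ (Theorem 2).
- **Optimality.** The threshold $\sqrt{rd_1}$ and the rate are optimal up to logarithmic factors, even for estimators that are given the item factors (Theorem 3).

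### 1.1 Notation

There are $d_1$ items and $d_2$ users, with $3\le d_1\le d_2$. We write $|x|$ for the Euclidean norm, and $\|M\|_{\rm op}$ and $\|M\|_F$ for the operator and Frobenius norms. For a unit vector $v$, let $P_v=I-vv^\top$. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may change from line to line.

## 2 Related Work

**Matrix Completion:** Recovery from numerical entries is well understood [2, 3], with typical entrywise error $\sigma\sqrt{r/n}$ at noise level $\sigma$. We borrow spectral initialization [3, 4] and the use of fresh samples in each iteration [5]. Srebro, Alon and Jaakkola [6] obtained distribution-free bounds by counting sign patterns of low rank matrices. Applied to disjoint pairs from each list, their method gives Kendall error of order $r\log d_1/n$. Theorem 1 combines their counting with Janson's inequality in order to use all pairs.

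**Learning to Rank:** The estimator of [1] builds on monotone retargeting [7]. For low rank logit models, nuclear norm estimators have near-optimal guarantees [8, 9], and a ranking of $n$ items is worth about $n$ comparisons [9]. Recent work gives entrywise bounds at a square-root rate [10]. These analyses fix the noise law and do not describe the limit of reliable rankings.

Katz-Samuels and Scott [11] allow user-specific transformations in a more general, nonparametric model. They prove that pairs separated by a fixed gap are ordered correctly when $n\ge d_1^{1/2+\alpha}$. We use their form of guarantee and their final Copeland step. At that list length, and for fixed rank, our noiseless gap is $o(1/d_1)$.

**Single Index Models and Ordinal Geometry:** Matrix completion has been studied under one Lipschitz link [12] and under Gaussian copulas [13]. With known covariates and fixed noise, ranks are asymptotically efficient in transformation models; see [14] and its references. Several of our tools come from nearby problems:

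- shrinking the window of informative examples, from margin-based active learning [15];
- counting cells for a lower bound, from one-bit compressed sensing [16];
- uniqueness of a configuration in the dense limit, from ordinal embedding [17];
- exhaustive search on a small sample, from dense approximation schemes [18].

We know of no earlier preference completion guarantee that decays faster than $1/n$, or that gives the exact order of most items from a vanishing fraction of random entries.

## 3 Exact Preference Completion

Let $\Theta^*\in\mathbb R^{d_1\times d_2}$ have rank at most $r$. For $(i,j)\in\Omega$ we observe $y_{ij}=g_j(\Theta^*_{ij}+W_{ij})$, where $W$ is noise and each $g_j$ is unknown and strictly increasing. Estimators use only $\Omega$ and the comparisons $y_{ikj}=\operatorname{sign}(y_{ij}-y_{kj})$.

**Assumption 1 (Sampling).** The indicators $\omega_{ij}=\mathbf 1\{(i,j)\in\Omega\}$ are independent Bernoulli$(p)$ variables, independent of $(\Theta^*,W)$. The expected list length is $n=pd_1$.

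**Definition 1 (Exactness).** An *inversion* of an estimate $X$ for user $j$ is a pair of items with $\Theta^*_{ij}<\Theta^*_{kj}$ and $X_{ij}\ge X_{kj}$. The *Kendall error* is the fraction of pairs that are inversions. We call $X$ *$(\beta,D)$-exact* for user $j$ if, after deleting at most $\beta d_1$ items, each remaining item forms an inversion with fewer than $D$ remaining items.

Thus $(\beta,1)$-exactness means that the remaining items are in exactly the right order.

### 3.1 Isotonic Low Rank Estimator

For $W=0$, consider the following feasibility problem, which [1] relaxes using the nuclear norm:
$$
\text{find }X\text{ with }\operatorname{rank}X\le r\text{ and }X_{ij}<X_{kj}\text{ whenever }(i,j),(k,j)\in\Omega,\ y_{ij}<y_{kj}. \tag{1}
$$
The matrix $\Theta^*$ is always a solution. We do not claim that (1) can be solved efficiently in general.

## 4 Optimization Algorithm

The efficient algorithm is analyzed under random factors.

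**Assumption 2 (Factors and noise).** Let $r\ge2$ and $\Theta^*_{ij}=\langle u_i,v_j\rangle$, where all $u_i\sim\mu$, $v_j\sim\nu$ and $W_{ij}$ are independent. The $W_{ij}$ share an unknown law with $\mathbb E\exp(W_{ij}^2/4\sigma^2)\le2$, and $W=0$ if $\sigma=0$.

The unknown law $\nu$ has a density between $1/K$ and $K$ with respect to the law of $Sg/|Sg|$. Here $g$ is standard Gaussian and $S$ has condition number at most $K$. The item law satisfies one of the following.

- **(G) Gaussian:** $\mu=N(0,I_r)$. Constants depend only on $K$.
- **(S) Smooth:** $\mu$ is unknown, is supported in the ball of radius $K$, and has a $K$-Lipschitz density on $\mathbb R^r$. Constants depend on $r$ and $K$.

The algorithm is given $r,K,p,\sigma$ and which case holds. One *run* takes a third of the items and half of the users as references, and estimates the factors of all the others.

Let $L=\log d_2$ in case (G), and let $L$ be a large constant in case (S). The step size $\eta$ is a sufficiently small fixed power of $L$, and $\Lambda$ is a sufficiently large one. Put
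$$
\kappa=\Lambda^{-7},\quad \Gamma=\Lambda^{10},\quad \ell=\log^4d_2,\quad T=\lceil2\kappa^{-1}\log d_2\rceil,\quad h=\lfloor d_1/(12T)\rfloor,\quad N=ph .
$$
Among the references, fix disjoint item groups $I_0,(I_t,I_t')_{t=1}^T$ and disjoint user groups $J_0,J_0',(J_t)_{t=1}^T$, all of size $h$. Set
$$
\delta_t=\frac{(1-\kappa)^{t-1}}{\Gamma^3\sqrt r},\qquad w_t=\Gamma(\delta_t+\sigma),\qquad \delta_*=\Gamma^3\ell^2\Big(\frac r{N^2}+\frac{\sqrt{r\sigma}}N+\sigma\sqrt{\frac rN}\Big),
$$
and let $\psi(x)=\max(1-x^2,0)^2$.

**Algorithm 1 (one run).** Compute initial factors $\hat u_i,\hat v_j$ as in Section 4.1. Write $X_{ij}=\langle\hat u_i,\hat v_j\rangle$ for the current estimate. For $t=1,2,\dots$, while $\delta_t\ge\delta_*$, define the residual of an observed entry by
$$
R_{ij}=\frac1N\sum_{k\in I_t}\omega_{kj}G_{ikj},\qquad G_{ikj}=\frac{y_{ikj}}2\,\psi\Big(\frac{X_{ij}-X_{kj}}{w_t}\Big)\frac{|\hat u_i-\hat u_k|}{\sqrt r}.
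$$
Then simultaneously update all items and users outside the groups of index at most $t$:
$$
\hat u_i\leftarrow\hat u_i+\frac{\eta r}N\sum_{j\in J_t}\omega_{ij}R_{ij}\hat v_j,\qquad 
\hat v_j\leftarrow\hat v_j+\frac\eta N\sum_{i\in I_t'}\omega_{ij}R_{ij}\hat u_i. \tag{2}
$$

We perform six runs, one for each choice of reference third and reference half. Every triple $(i,k,j)$ avoids the references of some run, and that run predicts its comparison. For each user, the output sorts the items by their number of predicted wins.

Informally, when $w$ is small, a window of width $w$ holds about $N^2w$ pairs per user. Each measures a score difference to accuracy $w$, so a step has statistical error about $\sqrt{rw}/N$. Without noise, the window can therefore shrink until $w\approx r/N^2$.

### 4.1 Initialization

In case (G), we replace ranks by normal scores and take a singular value decomposition. In case (S), the score distributions are unknown. We complete the matrix of quantiles, fit factors to a very small submatrix by exhaustive search, and place all other items and users relative to it. Appendix C gives both procedures.

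### 4.2 Computational Complexity

There are polylogarithmically many iterations, each costing $O(rd_2n^2)$ operations in expectation. The initialization takes polynomial time, with an exponent independent of $r$.

## 5 Recovery Error

**Theorem 1 (Recovery for every matrix).** *Let $\Theta^*$ be any matrix of rank at most $r$, let $W=0$, and let Assumption 1 hold. Fix an integer $1\le D\le d_1/n$. With probability at least $1-(4d_1)^{-d_2}$, every solution of (1) is $(\beta_j,D)$-exact for each user $j$, where*
$$
\frac1{d_2}\sum_j\beta_j\le\frac{30\,r\,d_1\log(4d_1)}{n^2D}.
$$

Taking $D=1$ gives the square-root law.

Some deletion is unavoidable for arbitrary matrices. Consider the rank-two matrix $\Theta^*_{ij}=i\pm2d_1\mathbf 1\{i\le d_1/n\}$, with an independent sign for each user and $2\le n\le d_1/2$. With constant probability a list contains none of the exceptional items, so the Kendall error is $\Omega(1/n)$.

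Under Assumption 2, no item needs to be deleted. Define
$$
\varepsilon_n=\frac r{n^2}+\frac{\sqrt{r\sigma}}n+\sigma\sqrt{\frac rn}.
$$

**Theorem 2 (Recovery in polynomial time).** *Under Assumptions 1 and 2 there is a constant $C$ with the following property. If $n\ge r^2\log^Cd_2$ and $\sigma\le n^{-1/2}$, then the algorithm of Section 4 correctly orders, for every user $j$, every pair of items with*
$$
|\Theta^*_{ij}-\Theta^*_{kj}|\ge\varepsilon_n\log^Cd_2 .
$$
*The success probability is at least $1-d_2^{-10}$ in case (G). In case (S) it tends to one as $d_2\to\infty$, uniformly over the admissible laws.*

Each user's scores have a bounded density, so the Kendall error is $O(\varepsilon_n\log^Cd_2)$ in probability. An item with no other score within $\varepsilon_n\log^Cd_2$ receives exactly its true position. Hence, if $\sigma=0$ and also $n\ge\sqrt{rd_1}\log^Cd_2$, a fraction $1-o(1)$ of all items is placed in its exact position, on average over users.

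For $\sigma\ge1/n$ we have $\varepsilon_n\asymp\sigma\sqrt{r/n}$. This is the rate available from the undistorted numerical scores.

**Theorem 3 (Lower bound).** *Under Assumptions 1 and 2, let $\nu$ be uniform, let $\mu$ be rotation invariant, and let $W_{ij}\sim N(0,\sigma^2)$. Suppose $\sigma\le1$ and $r\le n\le d_1/2$. There is $c>0$, absolute in case (G), such that the following hold for every user and every estimator, even one that is given all $u_i$.*

*(a) The expected Kendall error is at least $c\varepsilon_n$.*

*(b) If $1\le D\le cd_1\varepsilon_n$, the estimate is $(c,D)$-exact with probability at most $1/2$.*

In particular, $(c,1)$-exact recovery fails with probability at least $1/2$ when $n\le\sqrt{crd_1}$. The list length in Theorem 1 is therefore optimal within a factor $O(\sqrt{\log d_1})$.

## 6 Conclusion

Lists of length about $\sqrt{rd_1}$ determine the exact order of almost all items, for every rank-$r$ preference matrix. For random factors, the optimal rate is attained in polynomial time up to logarithmic factors.

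The logarithmic powers in Theorem 2 are large, and the constants in case (S) come from compactness. Our results require strictly increasing transformations, so they do not cover quantized ratings. Whether a single convex program, such as that of [1], attains the quadratic rate remains open.

## Appendix A. Estimator

### A.1 Background

**Warren's bound [19].** For $M\ge m$, any $M$ polynomials of degree at most two in $m$ real variables take at most $(8eM/m)^m$ sign patterns without zeros.

**Janson's inequality [20].** Consider a graph with $q$ edges and maximum degree at most $D$, and keep each vertex independently with probability $p$. The probability that no edge has both endpoints kept is at most $\exp(-p^2q/(1+2pD))$.

We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, Wedin's theorem, and the scalar and matrix Chernoff and Bernstein inequalities [21].

### A.2 Proof of Theorem 1

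The *pattern* of $X$ is the set of triples $(i,k,j)$ with $\Theta^*_{ij}<\Theta^*_{kj}$ and $X_{ij}<X_{kj}$. It determines the inversions of $X$.

Choose one matrix of rank at most $r$ for each pattern that occurs. Let $\epsilon>0$ be smaller than all positive differences of entries in these matrices. Their patterns are then distinguished by the nonzero signs of $X_{kj}-X_{ij}-\epsilon$. These are at most $d_2d_1^2/2$ quadratics in the $r(d_1+d_2)$ coordinates of a factorization. By Warren's bound, repeating polynomials if necessary, there are at most $(4d_1)^{4rd_2}$ patterns.

Fix a pattern. Form a graph on $[d_1]\times[d_2]$ by joining $(i,j)$ to $(k,j)$ for each inversion. Choose an inclusion-maximal subgraph of maximum degree at most $D$. Let $q$ be its number of edges and $B$ its set of vertices of degree $D$. Then $|B|\le2q/D$. By maximality, every edge outside the subgraph meets $B$. Deleting $B$ therefore leaves all degrees below $D$.

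A matrix with this pattern solves (1) only if $\Omega$ contains no edge of the subgraph. Since $pD\le1$, this has probability at most $e^{-p^2q/3}$. By a union bound, with probability at least $1-(4d_1)^{-d_2}$ every solution has $q\le15rd_2\log(4d_1)/p^2$. Finally, $d_2^{-1}\sum_j\beta_j=|B|/(d_1d_2)$, which gives the claim. ∎

## Appendix B. Algorithm

### B.1 Background

Write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le L^Cy$ with $C$ independent of the choice of $\Lambda$. The exponent in Theorem 2 is chosen last. We may thus assume that $d_2$ is large and that $N\ge r^2\ell^4\Gamma^8$. In particular, $w_t\le2\Gamma^{-2}$.

An event is *negligible* if its probability is at most $\exp(-c\log^2d_2)$. Bounds on random variables are asserted outside negligible events. Polynomial unions of negligible events are negligible. By Markov's inequality, a negligible event is also conditionally negligible outside a negligible event.

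The variables integrated below have second moments polynomial in $d_2$, and $\delta_*\ge d_2^{-2}$. Contributions of negligible events to expectations are therefore absorbed in the stated bounds.

Assumption 2 gives, for every unit vector $x$ and $0<t\le1$,
$$
ct\le\mathbb P(\sqrt r|\langle v,x\rangle|\le t)\le Ct. \tag{3}
$$
For each $v$, the density of $\langle u,v\rangle$ is at most $C$. For any matrix or row vector $B$ independent of $u$, respectively $v$,
$$
|Bu|\lesssim\|B\|_F,\qquad |Bv|\lesssim\|B\|_F/\sqrt r. \tag{4}
$$
The corresponding moment bounds also hold.

The next lemma is proved in Appendix C.

**Lemma 4 (Initialization).** *There is a change of coordinates, determined by the block $I_0\times J_0$, after which all items and users outside $I_0,J_0,J_0'$ satisfy $|\hat u-u|\le\sqrt r\delta_1$ and $|\hat v-v|\le\delta_1$. The failure probability is negligible in case (G) and $o(1)$ in case (S).*

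*In case (G) the change is orthogonal. In case (S) it is*
$$u\mapsto A_0u+z_0,\qquad v\mapsto A_0^{-\top}v/|A_0^{-\top}v|,$$
*with $\|A_0\|_{\rm op},\|A_0^{-1}\|_{\rm op},|z_0|\le C$.*

We work in the new coordinates. The assumptions on $\mu$ and $\nu$ persist with a larger constant. In case (S), each user's score gaps and noise are rescaled by a factor between $1/C$ and $C$.

**Independence.** Let $\mathcal F_t$ be generated by the factors in the groups of index below $t$, the variables $(\omega,W)$ between those groups, and the random choices of the initialization. Call all other items and users *active*. The *record* of an active item or user consists of its factor and its variables $(\omega,W)$ against those groups.

Given $\mathcal F_t$, the records are independent, and they are identically distributed on each side. Each estimate is a function of its own record. Entries between active items and active users have not been used. We condition on $\mathcal F_t$ throughout iteration $t$.

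**Invariant.** Consider pairs $e=(a,b)$, where $a$ is a vector-valued function of an item record and $b$ of a user record. They form a Hilbert space with
$$\|e\|^2=\mathbb E|a|^2/r+\mathbb E|b|^2.$$
Write $\delta=\delta_t$, $w=w_t$, $\Delta=\Lambda\delta$ and $\theta=\Gamma^{-2}$. We maintain a representation
$$
\hat u=Au+z+a,\qquad \hat v=\alpha A^{-\top}v+b,
$$
where $A,z$ are $\mathcal F_t$-measurable, $\alpha$ is a function of the user record, and
$$
\|e\|\le\delta,\qquad |a|/\sqrt r,\ |b|\le\Delta,\qquad \|A-I\|_F,\ |z|,\ \sqrt r|\alpha-1|\le\theta. \tag{5}
$$

To make (5) hold surely, we analyze a modified run. If a bound needed for an individual item or user fails, at initialization or at an update, its $a$ or $b$ is reset to zero and its $\alpha$ is left unchanged. This preserves the independence structure. Outside the failure event of Lemma 4 and a negligible event, no reset occurs and the two runs coincide.

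**The linearized step.** Take two independent items and an independent user, and use primes for the second item. Set
$$
x=u-u',\quad s=\langle x,v\rangle,\quad \rho=\min(|x|/\sqrt r,L),\quad \xi=\langle a,v\rangle+\langle u,b\rangle .
$$
For this user, let $F(s)$ be the mean of a comparison with true gap $s$. It is odd and nondecreasing, and $F(s)\ge1/2$ for $s>C\sigma$. Hence
$$
\chi(s)=-F(s)\psi'(s/w)/(2w)
$$
is even, lies in $[0,1/w]$, vanishes for $|s|>w$, and is at least $c/w$ for $w/4\le|s|\le w/2$.

The density bound and (3) give
$$
\mathbb E_{u'}[\rho\mathbf 1_{|s|\le2w}]\lesssim w,\qquad \mathbb E_v[\rho\mathbf 1_{|s|\le2w}]\lesssim w, \tag{6}
$$
for all values of the remaining variables. The same averages of $\rho\chi$ are thus $\tilde O(1)$.

Define the positive semidefinite operator $H$ by $\langle e,He\rangle=\frac12\mathbb E[\rho\chi(s)(\xi-\xi')^2]$. Explicitly,
$$
(He)_a=r\,\mathbb E[\rho\chi(\xi-\xi')v\mid\text{item}],\qquad (He)_b=\mathbb E[\rho\chi(\xi-\xi')u\mid\text{user}].
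$$
Its diagonal blocks are $D_u=r\mathbb E[\rho\chi vv^\top\mid u]$ and $D_v=\frac12\mathbb E[\rho\chi xx^\top\mid v]$. By (4) and (6), the norms of $H,D_u,D_v$ are $\tilde O(1)$. We choose $\eta\gtrsim1$ so that all three are at most $1/\eta$.

We also have
$$
D_u\gtrsim I\quad\text{for }|u|\le L\sqrt r,\qquad P_vD_vP_v\gtrsim P_v. \tag{7}
$$

*Case (G).* We have $\mathbb E_{u'}[\rho\chi]\ge c$ on the set $|\langle u,v\rangle|\le1$, which has $\nu$-measure at least $c/L$. By (3), for any unit $y$, at least half of this set satisfies $\sqrt r|\langle v,y\rangle|\ge c'/L$. So $D_u\succeq cL^{-3}I$. The bound on $D_v$ follows because $P_vx$ is Gaussian and independent of $s$.

*Case (S).* The Lipschitz density is at least $c$ on some ball $\mathcal B$ of radius $c$. Let $\mathcal B'$ be the concentric ball of half the radius. For $|x|\ge c$, comparison with the uniform law gives $\mathbb E_v[\rho\chi vv^\top]\succeq c'P_{x/|x|}$. Averaging over $u'\in\mathcal B'$ alone proves the first bound for all $u$ in the support. Restricting both items to $\mathcal B$ proves the second.

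### B.2 One Iteration

**Lemma 5.** *Assume (5) and $\delta\ge\delta_*$. The increments in (2) equal*
$$-\eta(He)_a+\tilde O(\sqrt r\Lambda^2\delta/\Gamma)\qquad\text{and}\qquad -\eta(He)_b+\tilde O(\Lambda^2\delta/\Gamma).$$

**Proof.** *Mean.* By (4), (5) and $\sqrt r\Delta\le\theta$, the estimated gap is
$$
\hat s=\alpha s+(\xi-\xi')+\tilde O(\theta\Delta),\qquad |\xi-\xi'|\lesssim\Delta. \tag{8}
$$
Since $\Delta/w\le\Lambda^{-9}$, the term $G$ vanishes unless $|s|\le2w$.

Let $G^\circ=\frac12y\psi(\alpha s/w)|Ax|/\sqrt r$, where $y$ is the comparison. Given the first item and the user, the mean of $G^\circ$ is $\frac12\int F(s)\psi(\alpha s/w)m(s)\,ds$. Here $m(s)$ is the density of $s$ times the conditional mean of $|Ax|/\sqrt r$. In both cases $m$ is $\tilde O(1)$-Lipschitz on $[-2w,2w]$. The rest of the integrand is odd, so the integral is $\tilde O(w^2)$.

Since $\psi'$ is Lipschitz, (8) gives
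$$
G-G^\circ=\frac{y\rho}{2w}\psi'(s/w)(\xi-\xi')+\tilde O\Big(\frac{\Delta^2}{w^2}+\frac{\theta\Delta}w+\Delta\Big)\mathbf 1_{|s|\le2w}.
$$
Averaging over the second item and the noise yields
$$
\mathbb E[G\mid\text{item, user}]=-\mathbb E[\rho\chi(\xi-\xi')\mid\text{item, user}]+\tilde O(\Delta^2/w+\theta\Delta+w^2).
$$

Multiply by $\sqrt r\hat v$ and average over the user, or multiply by $\hat u$ and average over the item. We have $\sqrt r|\hat v-v|\lesssim\theta$ and $|\hat u-u|\lesssim\theta$. The matrices $r\mathbb Evv^\top$ and $\mathbb Euu^\top$ are bounded. By Cauchy–Schwarz, the two averages equal $-(He)_a/\sqrt r$ and $-(He)_b$, with the same error.

This error is $\tilde O(\Lambda^2\delta/\Gamma)$. Indeed, $\Gamma^2\delta^2\le\delta/\Gamma$ and $\Gamma^2\sigma^2\le\Gamma^2\sigma/\sqrt N\le\delta/\Gamma$.

*Fluctuation.* Divide the item increment by $\eta\sqrt r$ and the user increment by $\eta$. Each becomes $N^{-1}\sum\omega_{ij}R_{ij}V$, where the vectors $V$ have length $\tilde O(\sqrt r)$.

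Chernoff's inequality for the number of observed $k$ with $|s|\le2w$ gives $|R_{ij}|\lesssim(w+1/N)\log^2d_2$. By (6) and $\Delta\le w$, the average of $|G|$ over any one of its three objects is $\tilde O(w)$.

Condition on the updated object and on the records of $I_t$. For a user update, also condition on that user's entries in $I_t$, of which at most $2N$ are observed. The outer summands are now independent, and the conditional mean of $|R_{ij}|$ is $\tilde O(w)$. By Bernstein's inequality, the deviation from the conditional mean is
$$
\tilde O\Big(\ell\sqrt{rw(w+1/N)/N}+\ell\sqrt r(w+1/N)/N\Big).
$$

The conditional mean has the form $h^{-1}\sum_{k\in I_t}V_k$ or $N^{-1}\sum_{k\in I_t}\omega_{kj}V_k$. Its summands are independent given the updated object, and $|V_k|\lesssim\sqrt rw$. Its deviation is therefore $\tilde O(\ell w\sqrt{r/N})$.

The total fluctuation is
$$
\tilde O\Big(\ell\big(w\sqrt{r/N}+\sqrt{rw}/N+\sqrt r/N^2\big)\Big)=\tilde O(\delta/\Gamma),
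$$
using $w=\Gamma(\delta+\sigma)$, $\delta\ge\delta_*$ and $\ell\sqrt{r/N}\le\Gamma^{-2}$. ∎

### B.3 Contraction

Affine changes of the item factors, with the matching changes and rescalings of the user factors, preserve all rankings. Their infinitesimal versions form the closed subspace
$$
\mathcal T=\{(Mu+z_1,\ -M^\top v+\lambda v)\}.
$$
Here $M,z_1$ are fixed and $\lambda$ is a square-integrable function of the user record. For $\tau\in\mathcal T$,
$$
\|M\|_F+|z_1|\lesssim\sqrt r\|\tau\|,\qquad \langle\tau,H\tau\rangle\lesssim w^2\|\tau\|^2. \tag{9}
$$
The first bound holds because $\operatorname{Cov}(u)\succeq cI$ and $|\mathbb Eu|\le C$. The second holds because $\xi-\xi'=\lambda s$.

Let $\Pi$ be the orthogonal projection onto $\mathcal T^\perp$. For suitable $M,z_1$,
$$\Pi e=(a-Mu-z_1,\ P_v(b+M^\top v)).$$
The next lemma shows that near ties detect every error outside $\mathcal T$.

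**Lemma 6 (Rigidity).** *Assume (5), and let $f=\Pi e$. If $\|f\|\ge\delta/2$, then $\langle f,Hf\rangle\gtrsim\Lambda^{-6}\delta^2$.*

**Proof.** In this proof, $a,b,\xi$ refer to $f$. Suppose items 1 and 2 have the same score for a user. Comparing both with a third item gives
$$
(\xi_1-\xi_2)^2\,\mathbb E'[\chi\min(\rho_1,\rho_2)]\le2\sum_{l=1,2}\mathbb E'[\rho_l\chi(\xi_l-\xi')^2], \tag{10}
$$
where $\mathbb E'$ averages over the third item.

*Case (G).* Let $Y=\langle u,v\rangle$ be the common score. The expectation on the left of (10) is at least $c\phi(Y)$. To see this, note that $\phi(Y+s)+\phi(Y-s)\ge\phi(Y)$ for $|s|\le1$. Also, with probability at least $1/2$, the Gaussian vector $P_vu'$ is at distance at least $c\sqrt r$ from both $P_vu_1$ and $P_vu_2$. Averaging (10) gives
$$
\langle f,Hf\rangle\ge c\,\mathbb E[\phi(Y)\operatorname{Var}(\xi\mid\text{user},Y)]. \tag{11}
$$

We first prove the unweighted bound
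$$
\mathbb E\operatorname{Var}(\xi\mid\text{user},Y)\ge c\|f\|^2. \tag{12}
$$
Expand $\mathbb E[a\mid u]$ in Hermite polynomials, and let $Mu+z_1$ be its affine part. Conditioning on $Y$ preserves Hermite degree, so the following contributions are orthogonal.

- The part $a-\mathbb E[a\mid u]$ contributes at least $c/r$ times its mean square.
- Degree one contributes $\mathbb E|P_v(b+M^\top v)|^2$.
- Degree $k\ge2$ contributes $\mathbb E[|T_kv|^2-\langle T_kv,v^{\otimes k}\rangle^2]$. Here $T_k$ is the coefficient tensor, normalized so that $|T_k|^2$ is the mean square of that component of $a$.

Since $f\perp\mathcal T$, it suffices to bound the last expression below by $c|T_k|^2/r$. Cauchy–Schwarz in $k-2$ indices reduces this to $k=2$.

For a linear map $T:\mathbb R^r\to\mathbb R^{r\times r}$ and independent $v,v'$,
$$
\mathbb E|Tv|^2\ge c|T|^2/r,\qquad \mathbb E\langle Tv,vv^\top\rangle^2\le|T|^2(\mathbb E\langle v,v'\rangle^6)^{1/2}\le C|T|^2r^{-3/2}.
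$$
This settles all $r$ above a constant.

For bounded $r$, the law $\nu$ dominates a constant multiple of the uniform law. Under the uniform law, the quadratic form vanishes only if $Tv$ is always a multiple of $vv^\top$. For orthonormal $v_1,v_2$, the matrices $vv^\top$ at $v_1$, $v_2$ and $(v_1+v_2)/\sqrt2$ are linearly independent. Linearity then forces $T=0$, so the form is positive definite. This proves (12).

Choose $B$ with $e^{-B^2/4}=\Lambda^{-3}$. By (4), (5) and (9), $\mathbb E\xi^4\lesssim\Delta^4$. By Cauchy–Schwarz, the region $|Y|>B$ contributes only $\tilde O(\delta^2/\Lambda)$ to (12). Elsewhere $\phi(Y)\ge c\Lambda^{-6}$, and (11) gives the lemma.

*Case (S).* Let $\delta_{\rm Dir}$ be the Dirac delta, and put
$$
\mathcal Q(f)=\int_{S^{r-1}}\iint_{\mathcal B'\times\mathcal B'}|x|\,\delta_{\rm Dir}(\langle x,v\rangle)\,\mathbb E[(\xi-\xi')^2\mid u,u',v]\,du\,du'\,dv .
$$
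For items in $\mathcal B'$, the expectation on the left of (10) is at least $c$. Integrating (10) gives $\mathcal Q(f)\lesssim\langle f,Hf\rangle$.

Components of $b$ along $v$ do not affect $\mathcal Q$. On the subspace $b\perp v$, the diagonal part of $\mathcal Q$ is uniformly positive, as in (7). The parts $a-\mathbb E[a\mid u]$ and $b-\mathbb E[b\mid v]$ enter only this diagonal part.

On functions of $u$ and $v$, the off-diagonal part has bounded integral kernels and is compact. The associated operator is thus Fredholm. Hence $\mathcal Q$ is at least $c$ times the squared distance to its null space, where $c$ depends only on $r$ and the radius of $\mathcal B'$.

A null vector satisfies $\langle a(u)-a(u'),v\rangle+\langle x,b(v)\rangle=0$ for almost all $u,u'$ and $v\perp x$. Subtract these identities along opposite sides of a parallelogram. The second difference
$$
a(u+x+y)-a(u+x)-a(u+y)+a(u)
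$$
is then parallel to $x$, and by symmetry also to $y$. It therefore vanishes almost everywhere, and mollification shows that $a=Mu+z_1$ on $\mathcal B'$. The original identity then gives $P_v(b+M^\top v)=0$.

Consequently there is $\tau\in\mathcal T$, with $\|\tau\|\lesssim\|f\|$, such that $f-\tau=(\bar a,\bar b)$ satisfies
$$
\mathbb E[|\bar a|^2\mathbf 1_{u\in\mathcal B'}]+\mathbb E|\bar b|^2\lesssim\langle f,Hf\rangle .
$$
It remains to control items outside $\mathcal B'$. The proof of (7) gives $\mathbb E|\bar a|^2\lesssim\mathbb E[\rho\chi\mathbf 1_{u'\in\mathcal B'}\langle\bar a,v\rangle^2]$. Substitute
$$\langle\bar a,v\rangle=(\bar\xi-\bar\xi')+\langle\bar a',v\rangle-\langle x,\bar b\rangle,$$
and use (6) and (9). This yields
$$
\|f\|^2\le\|f-\tau\|^2\lesssim\langle f,Hf\rangle+w^2\|f\|^2 .
$$
The last term is absorbed because $w\le2\Gamma^{-2}$. ∎

**Lemma 7.** *Assume (5), and let $(a^+,b^+)=\Pi(I-\eta H)e$. Then $\|(a^+,b^+)\|\le(1-2\kappa)\delta$, and $|a^+|/\sqrt r,\ |b^+|\le(1-2\kappa)\Delta$.*

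**Proof.** For $f=\Pi e$ we have $\|(I-\eta H)f\|^2\le\|f\|^2-\eta\langle f,Hf\rangle$. If $\|f\|\ge\delta/2$, Lemma 6 bounds this by $(1-3\kappa)^2\delta^2$. Otherwise that bound is immediate. By (9), $\eta\|H(e-f)\|\lesssim w\delta$, which is at most $\kappa\delta$. This proves the norm bound.

For the pointwise bounds, write $(He)_a=D_ua+o_a$ and $(He)_b=D_vb+o_b$, where
$$
o_a=r\mathbb E[\rho\chi(\langle x,b\rangle-\langle a',v\rangle)v\mid\text{item}],\qquad o_b=\tfrac12\mathbb E[\rho\chi\langle a-a',v\rangle x\mid\text{user}].
$$
Cauchy–Schwarz and (4) give
$$
|o_a|^2/r\lesssim\mathbb E[\rho\chi(|b|^2+|a'|^2/r)\mid\text{item}]\lesssim\delta^2 .
$$
The last step uses (6), averaging first over $u'$ for the $b$ term and first over $v$ for the $a'$ term. In the same way, $|o_b|\lesssim\delta$.

By (4) and (9), the terms involving $M,z_1$ in $\Pi$ are $\tilde O(\sqrt r\delta)$ for items and $\tilde O(\delta)$ for users. Also $|D_vv|\lesssim w$. Hence (7) gives
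$$
|a^+|/\sqrt r,\ |b^+|\le(1-L^{-C})\Delta+\tilde O(\delta+w\Delta)\le(1-2\kappa)\Delta
$$
for sufficiently large $\Lambda$. ∎

### B.4 Proof of Theorem 2

Lemma 4 gives (5) at $t=1$, with $A=I$, $z=0$ and $\alpha=1$. Its proof gives errors well below the stated bounds, so the norm bound holds too.

Suppose (5) holds and $\delta\ge\delta_*$. Let $(Mu+z_1,-M^\top v+\lambda v)$ be the projection of $(I-\eta H)e$ onto $\mathcal T$. Then $\|M\|_F,|z_1|\lesssim\sqrt r\delta$. Also
$$\lambda=\langle b-\eta(He)_b+M^\top v,\ v\rangle=\tilde O(\Delta).$$

Replace $(A,z,\alpha)$ by $(A+M,z+z_1,\alpha+\lambda)$. The accumulated changes in $A$, $z$ and $\sqrt r\alpha$ are $\tilde O(\sqrt r\Lambda\delta_1/\kappa)$, which is at most $\theta$.

The matrix $(A+M)^{-\top}-A^{-\top}+M^\top$ has Frobenius norm $O(\theta\|M\|_F)$. By (4),
$$
(\alpha+\lambda)(A+M)^{-\top}v-\alpha A^{-\top}v=\lambda v-M^\top v+\tilde O(\theta\Delta).
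$$
By Lemma 5, the new error is therefore $(a^+,b^+)$ plus a remainder. After its item part is divided by $\sqrt r$, each part of the remainder is $\tilde O(\Lambda^{-8}\delta)$, hence at most $\kappa\delta/2$.

Conditioning on the newly used groups does not change the law of the remaining old records, and resets only decrease errors. Lemma 7 thus gives (5) with $\delta_{t+1}=(1-\kappa)\delta_t$.

The run stops within $T$ iterations with $\delta<\delta_*$. By (8) and a union bound, it predicts correctly every non-reference comparison whose gap exceeds $\epsilon=\tilde O(\Lambda\delta_*)$. Since $n/N$ is polylogarithmic, $\epsilon\le\frac13\varepsilon_n\log^Cd_2$.

Finally, combine the six runs, and suppose $\Theta^*_{ij}>\Theta^*_{kj}+2\epsilon$. Then $i$ beats $k$, and $i$ also beats every item that $k$ beats. So $i$ has more wins and is ranked higher. ∎

## Appendix C. Initialization

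In both cases, users outside $J_0$ are estimated from their lists within $I_0$. Items outside $I_0$ are then estimated from the lists of $J_0'$. This agrees with the independence structure in Appendix B.1.

### C.1 Proof of Lemma 4 in Case (G)

Put $\epsilon_0=\sqrt{r/N}$. It suffices to obtain errors $\tilde O(\sqrt r\epsilon_0)$ for items and $\tilde O(\epsilon_0)$ for users.

Suppose item $k$ has rank $l$ among the $n_j\asymp N$ items of $I_0$ listed by user $j$. Set $Z_{kj}=\Phi^{-1}(l/(n_j+1))$, and set unobserved entries to zero.

By Chernoff's inequality, the $l$-th Gaussian order statistic is within $\tilde O(\min(l,n_j+1-l)^{-1/2})$ of this value. Sorting is 1-Lipschitz, and the noise in a list has norm $\tilde O(\sigma\sqrt N)=\tilde O(1)$. Hence
$$
\textstyle\sum_{k\in I_0}\omega_{kj}(Z_{kj}-\Theta^*_{kj})^2\lesssim1. \tag{13}
$$

*Step 1: the items of $I_0$.* On $I_0\times J_0$, each row has at most $2N$ observations. By (13) and Cauchy–Schwarz, $\|Z-\omega\circ\Theta^*\|_{\rm op}\lesssim\sqrt N$. Matrix Bernstein then gives $\|Z/p-\Theta^*\|_{\rm op}\lesssim h/\sqrt N$ on this block.

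Let $U$ be the matrix of true factors in $I_0$. Its singular values are $\sqrt h(1+\tilde O(\epsilon_0))$, and the $r$-th singular value of the block of $\Theta^*$ is at least $ch/\sqrt r$. Let $\hat U$ be $\sqrt h$ times the top $r$ left singular vectors of $Z/p$. By Wedin's theorem, after an orthogonal change of coordinates,
$$\|\hat U-U\|_{\rm op}\lesssim\sqrt h\epsilon_0.$$

Set the rows of $\hat U$ longer than $2L\sqrt r$ to zero. There are $\tilde O(h\epsilon_0^2)$ such rows. By a union bound, every set of $q$ rows of $U$ has operator norm $\tilde O(\sqrt{q+r})$. The bound on $\hat U-U$ therefore persists.

*Step 2: users.* For $j\notin J_0$, put $\hat v_j=N^{-1}\sum_{k\in I_0}\omega_{kj}Z_{kj}\hat u_k$. By (13), replacing $Z$ by $\Theta^*$ changes this by $\tilde O(\epsilon_0)$. By Bernstein's inequality, the result is within $\tilde O(\epsilon_0)$ of $\hat U^\top Uv_j/h=v_j+\tilde O(\epsilon_0)$.

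*Step 3: the other items.* Let $i\notin I_0$ be listed by $j\in J_0'$, and let $Y_{ij}$ be the fraction of that user's listed items in $I_0$ ranked below $i$. By DKW, $Y_{ij}=\Phi(\Theta^*_{ij})+\tilde O(N^{-1/2})$. Define $\hat u_i$ by least squares regression of $\Phi^{-1}(Y_{ij})$ on $\hat v_j$, over the users with $|\Phi^{-1}(Y_{ij})|\le2$.

These include all users in $J_0'$ who list $i$ and have $|\Theta^*_{ij}|\le1$. The proof of (7) and matrix Chernoff give $\sum rv_jv_j^\top\gtrsim NI$ over them. The same holds for the $\hat v_j$, because $\sum r|\hat v_j-v_j|^2\lesssim r^2$. By (4), each residual at $u_i$ is $\tilde O(\epsilon_0)$. Thus $|\hat u_i-u_i|\lesssim\sqrt r\epsilon_0$. ∎

### C.2 Proof of Lemma 4 in Case (S)

Here $\delta_1$ is a constant, so it suffices to obtain errors that are $o(1)$ in probability. Call a law *regular* if it is an item law satisfying (S), or a law on the sphere with density in $[1/C,C]$. We choose $C$ to cover all admissible $\nu$. Both classes are compact in Wasserstein distance.

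**Lemma 8 (Stability).** *For each $\epsilon>0$ there is $\epsilon'>0$ with the following property. Let $(u,\hat u)$ be a random pair in the ball of radius $K$, and let $(u',\hat u')$ be an independent copy. Let $(v,\hat v)$ be an independent random pair on the sphere. Suppose all marginals are within $\epsilon'$ of regular laws, and*
$$\mathbb P\big(\langle u-u',v\rangle\langle\hat u-\hat u',\hat v\rangle<0\big)\le\epsilon'.$$
*Then, for some $A_0,z_0$ bounded as in Lemma 4,*
$$\mathbb E|\hat u-A_0u-z_0|+\mathbb E\big|\hat v-A_0^{-\top}v/|A_0^{-\top}v|\big|\le\epsilon .$$

**Proof.** By passing to a weak limit of counterexamples, it suffices to treat $\epsilon'=0$ with $\epsilon=0$. The displayed product is then nonnegative on the product of the supports.

Consider two support points whose differences $x$ and $\hat x$ are both nonzero. The signs of $\langle x,v\rangle$ and $\langle\hat x,\hat v\rangle$ agree almost surely. Both $v$ and $\hat v$ have positive densities. Hence two such differences $x_1,x_2$ have the same direction if and only if $\hat x_1,\hat x_2$ do.

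If one $u$ had two different partners in the support, almost every $\hat u'$ would lie on the line through them. This is impossible, and the same argument applies with the roles exchanged. So the support is the graph of a continuous injection $\Psi$.

The map $\Psi$ preserves parallelism and non-parallelism of segments, so it maps parallelograms to parallelograms. By continuity, it equals an invertible affine map $A_0u+z_0$ on $\mathcal B$.

Every direction occurs within $\mathcal B$. Thus $\Psi(u)-\Psi(u')$ is parallel to $A_0(u-u')$ for every $u$ in the support and every $u'\in\mathcal B$. This forces $\Psi(u)=A_0u+z_0$ throughout. Agreement of signs then makes $A_0^\top\hat v$ a positive multiple of $v$.

Regular item laws have bounded means and covariances between $cI$ and $CI$. This bounds $A_0$, $A_0^{-1}$ and $z_0$. ∎

*Step 1: quantiles.* On $I_0\times J_0$, let $Q_{kj}=\mu\{u:\langle u,v_j\rangle\le\langle u_k,v_j\rangle\}$. Let $Z$ hold the observed ranks within $I_0$ divided by the list lengths, with zeros elsewhere.

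By DKW and $\sigma\log d_2=o(1)$, we have $Z_{kj}=Q_{kj}+o(1)$ uniformly on observed entries. Degree bounds and matrix Bernstein give $\|Z/p-Q\|_{\rm op}=o(h)$. The best rank-$2q$ approximation $\hat Q$ of $Z/p$ satisfies
$$
\|\hat Q-Q\|_F\le C\sqrt q\,\|Z/p-Q\|_{\rm op}+C\min_{\operatorname{rank}B\le q}\|Q-B\|_F .
$$
Since $Q_{kj}$ is Lipschitz in $(u_k,v_j)$, the right side is $o(h)$ if $q\to\infty$ slowly. Quantiles are uniformly distributed, so $\hat Q$ gives all but a fraction $o(1)$ of the comparisons correctly.

*Step 2: a small submatrix.* Choose $m$ items of $I_0$ and $m$ users of $J_0$ at random. Search over all labelings of them by grid points in the ball and the sphere. Minimize the fraction of comparisons that disagree with $\hat Q$, plus the Wasserstein distances of the two empirical label laws to finite nets of regular laws.

Let $m\to\infty$, and let the meshes of the grids and nets tend to zero, slowly enough that the search takes time $O(d_2)$. The rounded true factors have objective $o(1)$. Lemma 8, applied to the empirical laws, supplies coordinates in which the chosen labels have average error $o(1)$.

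*Step 3: placement.* To *place* an item or user, choose the grid point that disagrees with the fewest of its comparisons involving labeled objects. For items, use a grid in a sufficiently large ball.

For $u,\bar u$ in that ball and unit $v,\bar v$, the lower density bounds give
$$
\mathbb P_{u',v}\big(\langle u-u',v\rangle\langle\bar u-u',v\rangle<0\big)\ge c|u-\bar u|,\qquad
\mathbb P_{u,u'}\big(\langle x,v\rangle\langle x,\bar v\rangle<0\big)\ge c|v-\bar v|. \tag{14}
$$
For the first bound, use the points $u'\in\mathcal B$ at distance at least $c$ from the line through $u$ and $\bar u$. For the second, restrict both items to $\mathcal B$.

Suppose a placement satisfies three conditions:

1. The empirical law of its reference pairs is within $o(1)$ of $\mu\otimes\nu$ for an item, or $\mu\otimes\mu$ for a user.
2. Their labels have average error $o(1)$.
3. A fraction $o(1)$ of the supplied comparisons is wrong.

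Thin slabs have uniformly small mass, so the placement objective is then uniformly within $o(1)$ of the probability in (14). Its minimizer has error $o(1)$.

First place the items of $I_0$ against the small submatrix, using $\hat Q$. The three conditions hold for all but a fraction $o(1)$ of them, so their average error is $o(1)$.

Next place each user outside $J_0$ from its observed list within $I_0$. These lists are sampled independently of the labels of $I_0$. Chernoff's inequality and a union bound give conditions 1 and 2 for all lists simultaneously. Noise changes only comparisons with gap $o(1)$, which gives condition 3. Every user error is thus $o(1)$.

Finally place each item outside $I_0$, using its comparisons with $I_0$ in the lists of $J_0'$. Simultaneously for all items, the users listing the item have empirical law within $o(1)$ of $\nu$. Together with the preceding paragraph, this gives all three conditions. Every item error is thus $o(1)$. ∎

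## Appendix D. Lower Bound

Fix a user, with factor $v$ and list length $n_j$, and put $m=r-1$. Given the item factors, the other users' data are independent of $v$.

### D.1 Estimating One User

**Lemma 9.** *For each $\gamma>0$ there is $c_\gamma>0$ such that every unit-vector estimator $\tilde v$ satisfies $\mathbb P(|\tilde v-v|\le c_\gamma\varepsilon_n)\le\gamma$.*

**Proof.** It suffices to treat the three terms of $\varepsilon_n$ separately, and to consider deterministic estimators.

*The first term.* Condition on the items, the list and the noise. The ranking is determined by the signs of $\binom{n_j}2$ affine functions of $v$. Under stereographic projection, these become signs of quadratics in $m$ variables.

With probability at least $1-\gamma/2$ we have $n_j\le2n/\gamma$. Warren's bound then allows at most $(16en^2/(\gamma^2m))^m$ rankings. A spherical cap of radius $\epsilon\le1$ has measure at most $\epsilon^m$. Hence
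$$
\mathbb P(|\tilde v-v|\le\epsilon)\le\gamma/2+\big(16en^2\epsilon/(\gamma^2m)\big)^m,
$$
which is at most $\gamma$ for $\epsilon=c\gamma^3r/n^2$.

*The other terms.* Let $\sigma>0$, and let $\pi$ be the ranking. The spherical gradient of its log-likelihood is
$$
\mathcal S=\sigma^{-2}\sum_{i\text{ listed}}P_vu_i\;\mathbb E[W_i\mid\pi,(\langle u_k,v\rangle)_k].
$$
Given $v$, the scores and $\pi$, the vectors $P_vu_i$ are independent and centered, with second moments at most $Cm$.

By Jensen's inequality, the mean square of the $i$-th conditional expectation only grows if we also condition on the other noise variables. Let $t_i$ be the distance from $\langle u_i,v\rangle$ to the nearest other noisy score. The ranking is constant while $|W_i|<t_i$. By symmetry, $W_i\mathbf 1\{|W_i|<t_i\}$ therefore has conditional mean zero.

The mean square is consequently at most
$$
\mathbb E[W_i^2\mathbf 1\{|W_i|\ge t_i\}]\le\min(\sigma^2,Cn_j\sigma^3),
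$$
because the noisy scores have bounded density. Summing over $i$ gives $\mathbb E|\mathcal S|^2\le mJ$, where $J=C\min(n/\sigma^2,n^2/\sigma)$.

Let $q=|v-\tilde v|^2$ and $f=(\epsilon^2+q)^{1/2}$. On the sphere, $|\nabla q|^2\le4q$ and $\operatorname{div}\nabla q=m(2-q)$. Hence $|\nabla f|\le1$, and
$$
\operatorname{div}\nabla f\ge m\epsilon^2/f^3-m\ge\frac m{3\epsilon}\mathbf 1\{q\le\epsilon^2\}-m .
$$
Integration by parts against the likelihood gives
$$\mathbb E\operatorname{div}\nabla f=-\mathbb E\langle\nabla f,\mathcal S\rangle\le\sqrt{mJ}.$$
Thus $\mathbb P(|\tilde v-v|\le\epsilon)\le3\epsilon(1+\sqrt{J/m})$. This is at most $\gamma$ for $\epsilon=c\gamma\max(\sqrt{r\sigma}/n,\ \sigma\sqrt{r/n})$. ∎

### D.2 Proof of Theorem 3

Draw $v'$ from the posterior of $v$, independently of $v$ given the data. The posterior depends only on the listed items. So, given the list, $(v,v')$ is independent of the factors of the unlisted items.

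Let $\vartheta$ be the angle between $v$ and $v'$, divided by $\pi$. By Lemma 9, $\vartheta\ge c_1\varepsilon_n$ with probability at least $0.95$. Join two unlisted items if $v$ and $v'$ order them differently. By rotation invariance, each pair is joined with probability $\vartheta$. Every such edge is an inversion of the estimate with respect to $v$ or $v'$.

(a) With probability at least $0.45$, we have $\vartheta\ge c_1\varepsilon_n$ and at least half of the items are unlisted. The expected number of edges is thus at least $cd_1^2\varepsilon_n$. Since $v$ and $v'$ are exchangeable given the data, the expected number of inversions is at least half of this.

(b) For small $c$, the hypothesis makes both $d_1$ and $c_1d_1\varepsilon_n$ as large as we wish. With probability at least $0.9$, we have $\vartheta\ge c_1\varepsilon_n$ and at least $d_1/4$ unlisted items. Condition on such $v,v'$ and list.

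Two pairs that share an item $u$ are both edges with probability at most $C\vartheta^2$. In case (S), this holds because an edge requires $|\langle u-u',v\rangle|\le C\vartheta$.

In case (G), given $u$, the probability of an edge is at most
$$|\Phi(\langle u,v\rangle)-\Phi(\langle u,v'\rangle)|+\mathbb P_{u'}\big(\langle u,v\rangle\text{ lies between }\langle u',v\rangle\text{ and }\langle u',v'\rangle\big).$$
The first term is at most $|\langle u,v-v'\rangle|$. The second is at most $C\vartheta$, since $\langle u',v+v'\rangle$ and $\langle u',v-v'\rangle$ are independent. Squaring and averaging gives the claim.

The number of edges thus has mean at least $c'd_1^2\vartheta$ and variance $O(d_1^2\vartheta+d_1^3\vartheta^2)$. The sum of squared degrees has mean $O(d_1^3\vartheta^2)$. With conditional probability at least $0.9$, there are at least $2c_2d_1^2\vartheta$ edges and the squared degrees sum to at most $Cd_1^3\vartheta^2$.

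On this event, Cauchy–Schwarz shows that deleting any $2cd_1$ items removes at most $C\sqrt c\,d_1^2\vartheta$ edges. For small $c$, at least $c_2d_1^2\vartheta>Dd_1$ edges remain. If the estimate were $(c,D)$-exact for both $v$ and $v'$, deleting both exceptional sets would leave fewer than $Dd_1$ edges.

The estimate is therefore exact for both with probability at most $0.2$. By conditional independence and Jensen's inequality, it is exact for $v$ with probability at most $\sqrt{0.2}<1/2$. ∎
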